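# Approximation Algorithms and a Complexity Threshold for Rounding with Metric Switching Costs in Mixed-Integer Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rounding step of the combinatorial integral approximation when the switching costs form a metric on the $M$ modes, as they do for the total variation of the control. The grid is equidistant with $N$ intervals, and the benchmark is the cheapest binary control with integral deviation at most $\theta\ge 1$ mesh sizes. Without vanishing constraints, we give a randomized polynomial-time algorithm that, for any $\varepsilon\in[1/N,1]$, attains deviation $(1+\varepsilon)\theta+2$ at $\mathcal O(\varepsilon^{-2}\log^3(NM))$ times the benchmark cost. It can alternatively attain a constant cost factor at deviation $\mathcal O(\theta\log M\log(NM))$. With vanishing constraints we find a threshold. Up to factors polylogarithmic in $NM$, cost factor $M^a$ and deviation $M^b\theta$, with $a,b\ge0$, are attainable in randomized polynomial time if $a+2b\ge1$. Attaining them is $\mathcal{NP}$-hard if $a+2b<1$, even for the total variation of a scalar control.

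**Key words.** Mixed-integer optimal control, switching costs, vanishing constraints, approximation algorithms, discrepancy

**AMS subject classifications.** 49M25, 68W25, 90C11, 90C27, 90C60

## 1. Introduction.

Mixed-Integer Optimal Control Problems (MIOCPs) describe processes that are steered by choosing among finitely many modes, such as gears or valve settings. Changing the mode is rarely free. This leads to problems of the form

$$
\begin{aligned}
\inf_{y,v}\ & J(y)+C(v)\\
\text{s.t. }\ &\dot y(t)=f(y(t),v(t)),\quad y(0)=y_0,\\
&v(t)\in\{v_1,\dots,v_M\},\quad 0\le c(y(t),v(t))\quad\text{for a.a. }t\in[0,T],
\end{aligned}
$$

in which $C$ charges for the switches of $v$.

The decomposition approach first solves a convexified problem. It then rounds the relaxed control $\alpha$ to a binary control $\omega$, and the resulting error in the state is governed by the integral deviation between the two [14]. The constraint $0\le c$ adds a *vanishing constraint* to the rounding: a mode may be used only where its relaxed value is positive [10].

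Switching cost aware rounding asks for the cheapest $\omega$ within a prescribed deviation $\theta$. Bestehorn, Hansknecht, Kirches and Manns [4] solve it by a shortest path computation whose runtime is exponential in $M$. This is restrictive, since $k$ on/off actuators already give $M=2^k$ modes. Sager and Zeile [15] give fast heuristics and deviation bounds for a limited number of switches. Bestehorn and Kirches [5] use matchings to solve the problem in polynomial time for *sequence independent* costs, with or without vanishing constraints. They also show that general *sequence dependent* costs admit no approximation factor unless $\mathcal P=\mathcal{NP}$.

These two results of [5] do not cover the most common costs. The total variation $\sum_t\|v(t+1)-v(t)\|$ is sequence dependent, so matchings do not apply. It also satisfies the triangle inequality, whereas the inapproximability proof uses non-metric traveling salesman instances. We determine what polynomial time can achieve for metric costs when $\theta$ may be relaxed, up to subpolynomial factors.

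Related routing problems have been approximated before. Bosman and Olver [6] give a doubly logarithmic factor for inventory routing with a fixed depot and no capacities. Barman, Chawla and Umboh [3] give a logarithmic factor for reordering with an enlarged buffer, where only the total backlog is bounded. In rounding, every mode has its own two-sided bound and every grid interval must be filled. To our knowledge, no polynomial-time approximation guarantee was known for rounding with general metric costs.

**1.1. Contribution.** Table 1 collects the results. Without vanishing constraints, a polylogarithmic cost factor is attainable at nearly the prescribed deviation. The method, Rounding via Sampling (RVS), draws short tours through the modes from a linear program and then adjusts how long each visited mode stays active. Independent draws alone would let the deviation grow like a random walk. Our main tool, Lemma 3.3, shows by an entropy argument that a linear feedback prevents this without visiting any further mode.

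With vanishing constraints, the best attainable value of (cost factor)$\times$(deviation factor)$^2$ is $M$, up to subpolynomial factors in the input size. These constraints, which are harmless for sequence independent costs, thus cause a polynomial loss for metric costs.

*Table 1. Guarantees for metric costs on equidistant grids, with $\theta\ge1$ and $\Lambda=\ln(NM)$. The new algorithms are randomized. VC stands for vanishing constraints.*

| | VC | Deviation | Cost factor | Complexity |
|---|---|---|---|---|
| Shortest path [4] | either | $\theta$ | $1$ | exponential in $M$ |
| Thm. 4.2 a) | no | $(1+\varepsilon)\theta+2$ | $\mathcal O(\varepsilon^{-2}\Lambda^2\log M)$ | polynomial |
| Thm. 4.2 b) | no | $\mathcal O(\lambda\theta)$ | $\mathcal O(1+\lambda^{-1}\Lambda\log M)$ | polynomial |
| Thm. 5.4 | yes | $\mathcal O(\theta\Lambda^3\sqrt{M/K})$ | $\mathcal O(K\Lambda\log M)$ | polynomial |
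| Thm. 6.1 | yes | $M^b\theta$ | $M^a$ | $\mathcal{NP}$-hard if $a+2b<1$ |

**1.2. Structure of the Remainder.** Section 2 defines the rounding problems and divides the horizon into phases. Section 3 determines how often each mode is used in each phase, and Section 4 orders these activations. Sections 5 and 6 prove the two sides of the threshold for vanishing constraints. Section 7 concludes.

**1.3. Notation.** We write $[N]=\{1,\dots,N\}$ and $s_+=\max\{s,0\}$. The coordinate sum of a nonnegative vector $u$ is $|u|$. We assume $N,M\ge2$ and put $\Lambda=\ln(NM)$. All input data are rational, and the constants in $\mathcal O(\cdot)$ are absolute.

## 2. Rounding problems with metric switching costs.

**2.1. Formulation.** The following assumption is in force throughout.

**Assumption 2.1.** *The grid is equidistant with $N$ intervals, called slots. A switch from mode $i$ to mode $j$ costs $\rho(i,j)$, where $\rho$ is a (symmetric) metric on $[M]$. The prescribed deviation satisfies $\theta\ge1$.*

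A *relaxed control* is a matrix $\alpha\in[0,1]^{N\times M}$ with unit row sums, and a *binary control* is an integral relaxed control. If $\omega$ activates the modes $i_1,\dots,i_N$, its cost and its deviation in mesh sizes are

$$
C(\omega)=\sum_{t=1}^{N-1}\rho(i_t,i_{t+1}),\qquad d(\omega,\alpha)=\max_{t\in[N]}\Big\|\sum_{k=1}^t(\omega_k-\alpha_k)\Big\|_\infty .
$$

**Definition 2.2** (Rounding problems (MSC-CIA) and (MSC-CIA-VC)). *Given $\alpha$, $\rho$ and $\theta$, problem (MSC-CIA) is to minimize $C(\omega)$ over binary controls with $d(\omega,\alpha)\le\theta$. Problem (MSC-CIA-VC) requires in addition*

$$
\omega_{t,i}=1\ \Rightarrow\ \alpha_{t,i}>0. \tag{VC}
$$

Both problems are feasible by [5, Lemma 4.3]. We denote by $\omega^*$ an optimal control of the problem under discussion, and by $\mathrm{OPT}$ its cost. The benchmark $\mathrm{OPT}$ always refers to the prescribed $\theta$.

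**2.2. Phases and anchors.** The relaxed control reveals some modes that every feasible control must visit.

**Definition 2.3** (Phases). *Scan the slots from left to right. Close the current phase as soon as the entries of $\alpha$ for some mode sum to more than $2\theta$ within it, and call one such mode its anchor. This gives phases $I_1,\dots,I_P$, of lengths $n_p$ and with anchors $a_p$.*

The horizon may end before the last phase is closed. We then let $a_P$ be a mode that $\omega^*$ uses in $I_P$. The algorithms try all $M$ candidates and keep the cheapest output that meets their deviation bound. For a relaxed control $x$ we write $x(I_p)=\sum_{t\in I_p}x_t$, and we set $q=5\theta$.

**Lemma 2.4.** *The control $\omega^*$ activates $a_p$ in $I_p$, and $\sum_{p<P}\rho(a_p,a_{p+1})\le\mathrm{OPT}$. Moreover, $\|\alpha(I_p)\|_\infty\le2\theta+1$, and $\|x(I_p)\|_\infty\le q$ for every relaxed control $x$ with $d(x,\alpha)\le\theta$.*

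*Proof.* The bound on $\alpha(I_p)$ holds by construction. If $d(x,\alpha)\le\theta$, then $\|x(I_p)-\alpha(I_p)\|_\infty\le2\theta$. This gives the bound $4\theta+1\le q$ and forces $\omega^*$ to use the anchor of every closed phase. The anchors thus form a subsequence of $\omega^*$, and the triangle inequality applies. ∎

## 3. Rounding via sampling (RVS).

This section and the next concern (MSC-CIA). We relax the walk of each phase to weights $y_p\ge0$ on the edges of the complete graph on $[M]$. With $\partial U$ denoting the edges that leave $U$, consider

$$
\begin{aligned}
\min_{x,y}\ &\sum_{p=1}^P\Gamma_p,\qquad \Gamma_p:=\sum_e\rho(e)\,y_{p,e}+\frac1{n_p}\sum_{i=1}^M\rho(a_p,i)\,x_i(I_p),\\
\text{s.t. }\ &x\text{ is a relaxed control with }d(x,\alpha)\le\theta,\\
&y_p(\partial U)\ge x_i(I_p)/q\quad\text{for all }p\text{ and }i\in U\subseteq[M]\setminus\{a_p\}.
\end{aligned}\tag{LP}
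$$

Minimum cuts separate the constraints, so (LP) is solvable in polynomial time. Take $x=\omega^*$ and let $y_p$ count the switches within $I_p$. This point is feasible by Lemma 2.4, and each of the two terms of $\Gamma_p$ is at most the cost of $\omega^*$ within $I_p$. An optimal solution $(x,y)$, fixed from now on, therefore satisfies

$$
\sum_p\Gamma_p\le2\,\mathrm{OPT}. \tag{3.1}
$$

We use the arborescence packing theorem of Bang-Jensen, Frank and Jackson, in the polynomial-time form of Post and Swamy. Replacing each edge by two opposite arcs gives the following statement.

**Proposition 3.1** ([2], [12]). *Given rational edge weights $y\ge0$ and a vertex $a$, one can compute in polynomial time a distribution over trees containing $a$ with the following properties. Each edge $e$ occurs with probability at most $2y_e$. Each vertex $i\neq a$ occurs with probability at least the smaller of $1$ and the minimum weight of an $a$–$i$ cut.*

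We turn these trees into random ways of filling a phase exactly. Cutting a tour into pieces and paying a radial cost follows Haimovich and Rinnooy Kan [9].

**Lemma 3.2.** *For each phase $p$ one can sample in expected polynomial time a vector $u\in[0,3q]^M$ with $|u|=n_p$ and $\mathbb Eu=x(I_p)$. It comes with a connected graph containing $a_p$ and $\operatorname{supp}u$, of expected cost at most $6\Gamma_p$.*

*Proof.* Write $n=n_p$ and $\bar x=x(I_p)$. Draw a tree $F$ by Proposition 3.1. Then $\pi_i:=\mathbb P(i\in F)\ge\bar x_i/q$. Put $m_i(F)=\bar x_i/\pi_i$ for $i\in F$, and $m_i(F)=0$ otherwise. Thus $m(F)\in[0,q]^M$ and $\mathbb Em(F)=\bar x$.

Call $F$ heavy if $|m(F)|\ge n/2$. Let $u^0=0$ if $F$ is heavy, and $u^0=m(F)$ otherwise. The vector $x'=\bar x-\mathbb Eu^0$ satisfies $0\le x'\le\bar x$ and $|x'|\ge n/2$.

Independently of $F$, draw a heavy tree $F'$ with probability $\mathbb P(F')\,|m(F')|/|x'|$. Shortcut the doubled tree to a tour through $\operatorname{supp}m(F')$. Place its vertices in tour order on a circle, giving vertex $i$ a segment of length $m_i(F')$. Choose a uniformly random arc of length $n/2$, and let $f_i$ be the fraction of that arc lying in the segment of $i$. Since all lengths are rational, a finite equidistant set of starting points suffices. We have

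$$
|f|=1,\qquad f_i\le 2q/n,\qquad \mathbb Ef=x'/|x'|.
$$

Set $u=u^0+(n-|u^0|)f$. Then $u\in[0,3q]^M$ and $|u|=n$. By independence, $\mathbb Eu=\mathbb Eu^0+x'=\bar x$.

The graph consists of $F$, the edge from $a_p$ to the first vertex of the arc, and the part of the tour along the arc. The first vertex has distribution $x'/|x'|\le2\bar x/n$, so its edge costs at most twice the second term of $\Gamma_p$ in expectation. Given $F'$, a tour edge is used with probability at most $n/(2|m(F')|)$. The tour edges therefore cost at most $(n/|x'|)\,\mathbb E\rho(F)\le2\,\mathbb E\rho(F)$ in expectation. Finally, $\mathbb E\rho(F)$ is at most twice the first term of $\Gamma_p$. ∎

The samples are unbiased, but their errors add up over time. We correct them by moving activation time among the sampled modes, from those that are ahead to those that are behind. Expanding rounding errors along a Markov chain is familiar from load balancing [13]. Here the chain is generated by the samples themselves and need not mix. We pay for the variance of each sample with the entropy that the same sample produces.

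**Lemma 3.3** (Balancing on sampled supports). *Let $u_r,u_r'$, $r\in[R]$, be independent random vectors in $[0,g]^M$. Suppose that $u_r$ and $u'_r$ have the same distribution, with mean $\mu_r$ and constant coordinate sum $s_r>0$. Let $H\ge256\,g\ln M\ln(8MR)$, $w_r=(u_r+u'_r)/2$ and $b_0=0$, and define*

$$
z_{r,i}=w_{r,i}\Big(1+\frac{b_{r-1,i}-\langle w_r,b_{r-1}\rangle/s_r}{H}\Big),\qquad b_r=b_{r-1}+\mu_r-z_r. \tag{3.2}
$$

*Then $|z_r|=s_r$, $z_r\ge0$, $\operatorname{supp}z_r\subseteq\operatorname{supp}w_r$ and $\|b_r\|_\infty\le H/2$ hold for all $r$ with probability at least $3/4$.*

*Proof.* By (3.2), the coordinates of $z_r$ sum to $s_r$ and vanish outside $\operatorname{supp}w_r$. They are nonnegative if $\|b_{r-1}\|_\infty\le H/2$. It remains to bound $b_r$.

We have $b_r=B_rb_{r-1}+\mu_r-w_r$, where

$$
B_r=I-\frac1H\Big(\operatorname{diag}(w_r)-\frac{w_rw_r^{\mathsf T}}{s_r}\Big).
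$$

As $H\ge2g$, this matrix is symmetric and stochastic, with diagonal entries at least $1/2$. Fix a round $r^*$ and a mode $i^*$. Let $\nu_{r^*}$ be the unit vector of $i^*$, and put $\nu_{r-1}=B_r\nu_r$. Then

$$
b_{r^*,i^*}=\sum_{r\le r^*}\xi_r,\qquad \xi_r:=\langle\nu_r,\mu_r-w_r\rangle .
$$

Each $\nu_r$ is a probability vector that depends only on the samples of rounds *later* than $r$. Define

$$
\mathcal E_r(u,u')=\frac1{s_r}\sum_{i,j}u_iu'_j\big(\sqrt{\nu_{r,i}}-\sqrt{\nu_{r,j}}\big)^2,\qquad Y_r=\mathcal E_r(w_r,w_r).
$$

Note that $0\le Y_r\le2\langle\nu_r,w_r\rangle\le2g$.

We first bound $\sum_rY_r$. Let $\varphi(t)=t\ln t$, and let $V\ge0$ be a random variable with mean $v>0$. The inequality $t\ln(t/v)\ge2t-2\sqrt{tv}$ gives

$$
\mathbb E\varphi(V)-\varphi(v)\ge2v-2\sqrt v\,\mathbb E\sqrt V\ge\operatorname{Var}\sqrt V .
$$

The same bound is trivial for $v=0$. Apply it to the variable that equals $\nu_{r,j}$ with probability $(B_r)_{ij}$. Since $(B_r)_{ii}\ge1/2$, the variance is at least $\frac12\sum_j(B_r)_{ij}(\sqrt{\nu_{r,i}}-\sqrt{\nu_{r,j}})^2$. Summation over $i$ yields

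$$
\sum_i\varphi(\nu_{r,i})-\sum_i\varphi(\nu_{r-1,i})\ge \frac{Y_r}{2H}.
$$

For a probability vector $\nu$, the sum $\sum_i\varphi(\nu_i)$ lies in $[-\ln M,0]$. Hence every outcome satisfies

$$
\sum_{r\le r^*}Y_r\le2H\ln M. \tag{3.3}
$$

Next we compare $Y_r$ with the variance of $\xi_r$. Condition on the rounds later than $r$, and put $E=\mathcal E_r(\mu_r,\mu_r)=\mathbb E\,\mathcal E_r(u_r,u_r')$. Since $Y_r\ge\frac12\mathcal E_r(u_r,u'_r)$, we have $\mathbb EY_r\ge E/2$. The two samples have the same coordinate sum, so

$$
\langle\nu_r,u_r-u'_r\rangle=\frac1{s_r}\sum_{i,j}u_{r,i}u'_{r,j}(\nu_{r,i}-\nu_{r,j}).
$$

Factor each difference as a difference of squares and apply the Cauchy–Schwarz inequality. This gives

$$
\langle\nu_r,u_r-u'_r\rangle^2\le\mathcal E_r(u_r,u'_r)\cdot2\langle\nu_r,u_r+u'_r\rangle\le4g\,\mathcal E_r(u_r,u'_r).
$$

Consequently $\mathbb E\xi_r^2=\frac14\mathbb E\langle\nu_r,u_r-u'_r\rangle^2\le gE$. Also $\mathbb E\xi_r=0$ and $|\xi_r|\le g$.

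Finally, let $\kappa=1/(64g\ln M)$ and $\gamma=8\kappa^2g$, so that $2\kappa g\le1$ and $4\gamma g\le1$. We use $e^t\le1+t+t^2$ on $[-1,1]$ and $e^{-t}\le1-t/2$ on $[0,1]$. Under the same conditioning,

$$
\mathbb Ee^{\pm2\kappa\xi_r}\le e^{4\kappa^2gE},\qquad \mathbb Ee^{-2\gamma Y_r}\le e^{-\gamma E/2}=e^{-4\kappa^2gE}.
$$

By the Cauchy–Schwarz inequality, $\mathbb Ee^{\pm\kappa\xi_r-\gamma Y_r}\le1$. Integrate out the rounds $1,2,\dots,r^*$ in this order and use (3.3) to obtain

$$
\mathbb Ee^{\pm\kappa b_{r^*,i^*}}\le e^{2\gamma H\ln M}=e^{\kappa H/4}.
$$

Thus $\mathbb P(|b_{r^*,i^*}|>H/2)\le2e^{-\kappa H/4}\le1/(4MR)$. A union bound finishes the proof. ∎

The two lemmas together fix the number of activations of each mode in each phase.

**Proposition 3.4.** *Let $K\in\mathbb N$. In expected time polynomial in $K$ and the input size, one can compute vectors $\hat z_p\in\mathbb Z_{\ge0}^M$ with $|\hat z_p|=n_p$, and tours through $a_p$ and $\operatorname{supp}\hat z_p$ of costs $\tau_p$, such that*

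$$
\sum_p\tau_p\le96K\sum_p\Gamma_p,\qquad \max_{p}\Big\|\sum_{k\le p}\big(\hat z_k-x(I_k)\big)\Big\|_\infty\le\eta,
$$

*where $\eta=1+\mathcal O(\theta K^{-1}\ln M\ln(8MNK))$.*

*Proof.* Give each phase $K$ consecutive rounds. In each round draw two samples by Lemma 3.2 and divide them by $K$. Apply Lemma 3.3 with $g=3q/K$ and $R=PK$. The recursion is linear in $b$, so all numbers have polynomial length.

Doubling and shortcutting the union of the $2K$ graphs of phase $p$ gives a tour of expected cost at most $24K\Gamma_p$. By Markov's inequality, the cost bound and the conclusion of Lemma 3.3 hold together with probability at least $1/2$. Both can be checked, and we repeat until they hold.

Let $\bar z_p$ be the sum of the vectors $z_r$ of phase $p$. Form a network in which node $p$ has supply $n_p$ and sends $\bar z_{p,i}$ to node $(i,p)$. Node $(i,p)$ sends $\sum_{k\le p}\bar z_{k,i}$ to $(i,p+1)$, or to a common sink if $p=P$. By flow integrality we can round every arc value up or down and keep a feasible flow. This defines $\hat z_p$, does not enlarge any support, and changes each partial sum by less than one. ∎

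## 4. Calculating controls with nearly the prescribed deviation.

It remains to order the activations within each phase. Following the tour once may add about $2\theta$ to the deviation. To avoid this, we give each activation a window of admissible slots, in the manner of the control sets of [5, Definition 3.3]. We then show that few distinct windows suffice.

**Lemma 4.1.** *Let $\hat z_p$, $\tau_p$ and $\eta$ be as in Proposition 3.4, and let $0<\delta\le1/2$. In time polynomial in the input size and $1/\delta$, one can compute a binary control $\omega$ with*

$$
d(\omega,\alpha)\le\Theta:=\theta+\eta+1+\delta q,\qquad C(\omega)\le\mathcal O(\delta^{-1}\log N)\sum_p\tau_p+\sum_{p<P}\rho(a_p,a_{p+1}).
$$

*Proof.* Fix a phase and number its slots $1,\dots,n$. Let $A_i(t)$ and $X_i(t)$ be the sums of column $i$ of $\alpha$ and $x$ from the start of the horizon up to slot $t$ of the phase. Let $Z_i(0)$ and $Z_i(n)$ be the corresponding sums of $\hat z$ before and after the phase.

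For each integer $k$ with $Z_i(0)<k\le Z_i(n)$, create a job $(i,k)$. There are exactly $n$ jobs. The window of $(i,k)$ consists of the slots $t\in[n]$ with

$$
A_i(t)\ge k-\Theta\qquad\text{and}\qquad A_i(t-1)\le k-1+\Theta. \tag{4.1}
$$

Any bijection between jobs and slots that respects the windows has deviation at most $\Theta$. Indeed, the upper bound on the number of activations of $i$ follows from the largest $k$ already scheduled, and the lower bound from the smallest $k$ not yet scheduled. If there is no such job, use $|Z_i-A_i|\le\theta+\eta$ at the ends of the phase.

That same estimate shows that the first condition in (4.1) holds at $t=n$, and the second at $t=1$. If the first failed at $t=1$ and the second at $t=n$, then $A_i(n-1)-A_i(1)>2\Theta-1\ge2\theta+1$, contrary to Lemma 2.4. Every window is therefore a nonempty prefix or suffix of $[n]$.

Let $m<n$. If the window of $(i,k)$ lies in the first $m$ slots, then

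$$
Z_i(0)<k<A_i(m)-\Theta+1\le X_i(m)-\eta-\delta q .
$$

The number of such $k$ is at most $(X_i(m)-X_i(0)-\delta q)_+$. Since $X_i(m)-X_i(0)\le q$, this is at most $(1-\delta)(X_i(m)-X_i(0))$. Summing over $i$, at most $(1-\delta)m$ windows lie in the first $m$ slots.

If the window lies in the last $m$ slots, then $X_i(n-m)+\eta+1+\delta q<k\le Z_i(n)$. There are at most $(X_i(n)-X_i(n-m)-\delta q)_+$ such $k$. Again there are at most $(1-\delta)m$ such windows in total.

Now shorten each prefix or suffix of length $m<n$. Its new length is the largest number of the form $\lceil(1-\delta)^{-j}\rceil$, $j\ge0$, that does not exceed $m$. This number is greater than $(1-\delta)m$. By the two counts above, no interval of slots contains more shortened windows than it has slots. Hall's condition holds, and the earliest deadline rule schedules all jobs.

Group jobs with equal shortened windows into classes, of which there are $\mathcal O(\delta^{-1}\log N)$. Break ties first by a fixed order of the classes and then by tour order. The switches inside one class cost at most $\tau_p$ in total. The active class changes only when a class is released or completed, and each change costs at most $\tau_p$. Routing the transitions between phases through their anchors gives the cost bound. ∎

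**Theorem 4.2.** *Let Assumption 2.1 hold. For (MSC-CIA), a randomized algorithm with polynomial expected runtime returns a binary control $\omega$ with either of the following guarantees.*

*a) For given $\varepsilon\in[1/N,1]$,*
$$
d(\omega,\alpha)\le(1+\varepsilon)\theta+2,\qquad C(\omega)\le\mathcal O(\varepsilon^{-2}\Lambda^2\log M)\,\mathrm{OPT}.
$$

*b) For given $\lambda\ge1$,*
$$
d(\omega,\alpha)\le\mathcal O(\lambda\theta),\qquad C(\omega)\le\mathcal O(1+\lambda^{-1}\Lambda\log M)\,\mathrm{OPT}.
$$

*Proof.* For a), choose $K=\mathcal O(\varepsilon^{-1}\Lambda\log M)$ in Proposition 3.4 so that $\eta\le1+\varepsilon\theta/2$. Apply Lemma 4.1 with $\delta=\varepsilon/10$. The cost bound follows from (3.1) and Lemma 2.4.

For b), take $K=\lceil\lambda^{-1}\Lambda\ln M\rceil$, so that $\eta=\mathcal O(\lambda\theta)$. Traverse each tour once and keep mode $i$ active for $\hat z_{p,i}$ slots. The cost is at most $\sum_p\tau_p+\mathrm{OPT}=\mathcal O(K)\,\mathrm{OPT}$. The deviation is at most $\theta+\eta$ at the ends of the phases. All cumulative sums are nondecreasing, so by Lemma 2.4 it is larger by at most $2\theta+1$ inside a phase. ∎

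For fixed $\theta$ and $\lambda$, the deviation bounds depend on neither $N$ nor $M$. RVS is therefore consistent in the sense of [5, Definition 2.2], and the state convergence of [5, Proposition 2.4] applies to it.

## 5. Solving rounding problems with vanishing constraints.

Under (VC), activations can no longer be moved freely within a phase. We instead sample complete controls and splice them together, using two known results.

**Proposition 5.1** ([8]). *One can sample in polynomial time nested partitions of $[M]$, indexed by consecutive integer levels and ranging from singletons to $\{[M]\}$, such that parts of level $\ell$ have diameter at most $2^\ell$. If $\ell(i,j)$ is the lowest level at which $i\ne j$ share a part, then $\mathbb E\,2^{\ell(i,j)}\le\mathcal O(\log M)\rho(i,j)$.*

**Proposition 5.2** ([1]). *Given at most $N$ vectors in $\mathbb R^M$ of Euclidean norm at most $D$, a randomized polynomial-time algorithm finds signs such that, with probability at least $1-\zeta$, all signed partial sums have maximum norm $\mathcal O(D\log(NM/\zeta))$.*

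A sampled control must not use any mode too often within a phase. We enforce this by a linear program with conditional constraints on a recursion tree, a technique used by Li, Xu and Zhang [11] for robust shortest paths. The nested partitions keep its size polynomial.

**Lemma 5.3.** *Consider (MSC-CIA-VC) with $\mathrm{OPT}>0$. In randomized polynomial time one can construct an efficiently samplable distribution over binary controls $\omega$ satisfying (VC), together with numbers $\sigma_p(\omega)$, such that:*

*a) $d(\mathbb E\omega,\alpha)\le\theta$.*

*b) $\mathbb E(1+c)^{\omega_i(I_p)}\le2$ for all $i$ and $p$, where $h=\lceil\log_2N\rceil$ and $c=1/(4qh)$.*

*c) $\sigma_p(\omega)$ bounds both the cost of $\omega$ within $I_p$ and the distance from $a_p$ to any mode used there.*

*d) $\mathbb E\sum_p\sigma_p(\omega)\le\mathcal O(\Lambda\log M)\,\mathrm{OPT}$, where the expectation includes the construction.*

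*Proof.* Sample the partitions. Append singleton levels until the lowest level $\ell_0$ satisfies $N2^{\ell_0}\le\min_{i\ne j}\rho(i,j)\le\mathrm{OPT}$. A *cluster* is a part together with its level $\ell$, and its weight is $2^\ell$.

Halve each phase repeatedly to obtain a binary tree of height at most $h$ whose leaves are its slots. A *labeling* assigns a cluster to each node, subject to these rules:

- The cluster of the root contains $a_p$.
- The cluster of a child is contained in that of its parent and has no higher level.
- No level is more than $h$ below that of the root.
- The label of a leaf $t$ also specifies a mode $i$ in its cluster with $\alpha_{t,i}>0$.

The leaves define $\omega$. Let $\sigma_p$ be the total weight of the labeling of phase $p$. Each pair of consecutive slots has its own lowest common ancestor, whose cluster contains both modes. Together with the first rule, this proves c).

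To encode $\omega^*$, give each node the lowest cluster containing the modes used below it, raised where the third rule demands. Before raising, the weight is $2^{\ell_0}$ or the largest $2^{\ell(i,j)}$ among the switches below the node. Each switch lies below at most $h$ nodes. Raising adds at most twice the weight of the root. The total weight is thus at most $(h+2)\sum2^{\ell(i,j)}+\mathcal O(\mathrm{OPT})$, where the sum runs over the switches of $\omega^*$. Its expectation is $\mathcal O(\Lambda\log M)\,\mathrm{OPT}$.

A *history* $\pi$ is a node together with the labels on its path from the root. It is determined by the node, its last label, and a monotone sequence of levels. For each root level there are at most $4^{h+1}$ such sequences, so there are polynomially many histories. Introduce variables $y_\pi\ge0$ with the following constraints:

- The histories at each root have total value one.
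- For a history $\pi$ at an inner node, its extensions to either child have total value $y_\pi$.
- For all $\pi$ and $i$, the leaf histories that extend $\pi$ and end in mode $i$ have total value at most $q\,y_\pi$.
- If $x_{t,i}$ is the total value of the histories at leaf $t$ that end in mode $i$, then $d(x,\alpha)\le\theta$.

Minimize the sum of $y_\pi$ times the weight of the last cluster of $\pi$. The encoding of $\omega^*$ is feasible by Lemma 2.4. Sample labels from the root downwards in proportion to an optimal $y$, treating the two children independently. History $\pi$ then occurs with probability $y_\pi$, which gives a) and d).

For b), fix $i$ and let $W$ count its activations below the node of $\pi$. The third constraint gives $\mu:=\mathbb E[W\mid\pi]\le q$. Put $c_0=c$ and $c_{j+1}=c_j(1+c_jq)$. We claim that, at nodes of height at most $j$,

$$
\mathbb E[(1+c)^W\mid\pi]\le1+c_j\mu .
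$$

This is clear at leaves. The bound is affine in $\mu$, so it survives averaging over the label of a child. If the two children have conditional means $\mu_1$ and $\mu_2$, then independence gives the bound $(1+c_j\mu_1)(1+c_j\mu_2)\le1+c_{j+1}\mu$. This proves the claim. By induction, $c_j\le c(1+2cq)^j\le2c$ for $j\le h$, and b) follows. ∎

**Theorem 5.4.** *Let Assumption 2.1 hold and let $K\in[M]$. For (MSC-CIA-VC), a randomized polynomial-time algorithm returns, with probability at least $1/2$, a binary control $\omega$ that satisfies (VC) and*

$$
d(\omega,\alpha)\le\mathcal O\big(\theta\Lambda^3\sqrt{M/K}\big),\qquad C(\omega)\le\mathcal O(K\Lambda\log M)\,\mathrm{OPT}.
$$

*Proof.* Testing the $M$ constant controls settles the case $\mathrm{OPT}=0$. Otherwise, let $S$ be a power of two with $N^2\le S<2N^2$, and draw $S$ independent controls from the distribution of Lemma 5.3. With probability at least $7/8$, both of the following hold:

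- Their average has deviation at most $\theta+\mathcal O(\sqrt\Lambda)$, by a) and Hoeffding's inequality.
- None uses a mode more than $q'=\mathcal O(\theta\Lambda^2)$ times in a phase, by b) and a union bound.

We have $n_p\le qM$ by Lemma 2.4. Cut each phase into at most $K$ consecutive pieces of at most $2qM/K$ slots. The vector of activation counts of any sample on any piece has Euclidean norm at most

$$
D=\sqrt{2q'qM/K}=\mathcal O\big(\theta\Lambda\sqrt{M/K}\big).
$$

To merge two controls, apply Proposition 5.2 to the half-differences of their count vectors on the pieces. Multiply all signs by one fresh uniform sign. On each piece, copy the control that its sign selects. The result satisfies (VC). At the ends of the pieces, its cumulative counts are within $\mathcal O(\Lambda D)$ of the average of the two controls.

Merge the samples in pairs over $\log_2S$ rounds, with $\zeta=1/(8S)$. With probability at least $7/8$ all merges succeed, and each round moves the average of the remaining controls by $\mathcal O(\Lambda D)$. The final control thus has deviation $\mathcal O(\Lambda^2D)$ at the ends of the pieces. Inside a piece the deviation is larger by at most $2\theta+1$.

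Because of the uniform signs, each piece of the final control comes from a uniformly distributed sample. This remains true if arbitrary signs are used after a failure. Route the transitions between pieces through the anchors. By c), a piece in phase $p$ is then charged at most three times the value $\sigma_p$ of its sample, and the anchors add at most $\mathrm{OPT}$. By d) and Markov's inequality, the cost bound fails with probability at most $1/4$. ∎

## 6. Rounding problems with vanishing constraints below the threshold.

We now show that the exponents in Theorem 5.4 cannot be improved.

**Theorem 6.1.** *Fix $\theta\ge1$ and $a,b\ge0$ with $a+2b<1$. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm for (MSC-CIA-VC) always returns a binary control that satisfies (VC) and*

$$
d(\omega,\alpha)\le M^b\theta,\qquad C(\omega)\le M^a\,\mathrm{OPT}.
$$

*Unless $\mathcal{NP}\subseteq\mathcal{BPP}$, no randomized polynomial-time algorithm does so with probability at least $1/2$. Both statements hold for instances with $N\le M^2$, $\alpha\in\{0,\frac12\}^{N\times M}$ and $\rho(i,j)=|v_i-v_j|$ for real numbers $v_i$.*

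The reduction amplifies a violated constraint in two ways. A Hadamard matrix turns it into a large deviation, as in the discrepancy lower bound of Charikar, Newman and Nikolov [7]. Replication makes it expensive to repair by switching. The effect of a small number of repairs is bounded by the dyadic argument behind the Rademacher–Menshov inequality.

*Proof.* We reduce from positive 2-in-4 satisfiability, which is $\mathcal{NP}$-complete by Schaefer's theorem [16]. An instance has $n$ variables with values $\pm1$ and $m$ clauses, each consisting of four occurrences of variables. The question is whether all clauses can be made to sum to zero.

*Construction.* Let $L\in\mathbb N$, let $R$ be a power of two, and let $G\in\{\pm1\}^{R\times R}$ satisfy $G^{\mathsf T}G=RI$. Create a *counter* for each

$$
(\ell,c,h,s)\in[L]\times[m]\times[R]\times\{\pm1\}.
$$

Each counter consists of two modes, one on side $+1$ and one on side $-1$.

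The slots are listed by nested loops. From the outermost to the innermost, the loops run over rounds $r\in[R]$, variables $j\in[n]$, copies $\ell\in[L]$, occurrences of $j$ in a clause $c$, and rows $h\in[R]$. In such a slot, $\alpha$ equals $1/2$ on both modes of the counter $(\ell,c,h,G_{h,r})$. The consecutive slots with fixed $(r,j,\ell)$ form a *segment*.

Thus $M=4mLR$ and $N=4mLR^2\le M^2$. Let $v_i$ be the side of mode $i$ plus $i/(NM)$. A change of side costs between $1$ and $3$, and any other switch costs at most $1/N$. A control satisfying (VC) is a choice of side for each slot. The deviation of a mode is half the absolute value of the sum of the sides chosen so far for its counter.

*Satisfiable instances.* In all slots of variable $j$, choose its value in a satisfying assignment. In each round, a counter is used either not at all or twice on each side. The deviation is therefore at most $1$. There are fewer than $nR$ changes of side, so

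$$
\mathrm{OPT}\le4nR. \tag{6.1}
$$

*Unsatisfiable instances.* We claim that every control satisfying (VC) obeys

$$
C(\omega)\le\frac{LR}{512\,m\log_2^2(2R)}\quad\Longrightarrow\quad d(\omega,\alpha)\ge\frac14\sqrt{R/m}. \tag{6.2}
$$

Under the hypothesis, some copy $\ell$ has only $k\le R/(512\,m\log_2^2(2R))$ changes of side inside its segments. Let $k_r$ of them fall in round $r$, and call $r$ clean if $k_r=0$. At least $R/2$ rounds are clean. Each clean round defines an assignment, which violates a clause. Hence some clause $c$ is violated in at least $R/(2m)$ clean rounds.

Let $e_r(h)\in[-4,4]$ be the sum of the four sides chosen for $(\ell,c,h)$ in round $r$, and put

$$
\Phi(h)=\sum_{r=1}^RG_{h,r}\,e_r(h).
$$

This is the difference of the final sums of the counters $(\ell,c,h,+1)$ and $(\ell,c,h,-1)$. Therefore $\|\Phi\|_\infty\le4\,d(\omega,\alpha)$.

Write $\Phi=\Phi'+\Phi''$, where $\Phi'$ collects the clean rounds. For these, $e_r$ is constant in $h$, and $|e_r|\ge2$ whenever $c$ is violated. Orthogonality gives

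$$
\|\Phi'\|_2^2\ge R\cdot4\cdot\frac R{2m}=\frac{2R^2}m .
$$

For any other round, $e_r$ is a step function with at most $k_r+1\le2k_r$ steps. Split every step into dyadic intervals, using at most two of each length. Fix one of the $\log_2(2R)$ lengths. For each dyadic interval $J$ of that length define $f^J\in\mathbb R^R$ as follows. The entry $f^J_r$ is the value of $e_r$ on $J$ if $J$ was used for round $r$, and zero otherwise.

The contribution of this length to $\Phi''$ agrees with $Gf^J$ on $J$, and the intervals $J$ are disjoint. Its squared norm is thus at most

$$
\sum_J\|Gf^J\|_2^2=R\sum_J\|f^J\|_2^2\le R\cdot16\cdot4k .
$$

It follows that $\|\Phi''\|_2\le8\log_2(2R)\sqrt{Rk}\le R/\sqrt{8m}$. Hence $\|\Phi\|_2\ge R/\sqrt m$ and $\|\Phi\|_\infty\ge\sqrt{R/m}$, which proves (6.2).

*Choice of parameters.* Since $a+2b<1$, there are positive integers $l$ and $p$ with

$$
l\ge a(l+p+1)+3,\qquad p/2\ge b(l+p+1)+1 .
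$$

Put $\sigma=n+m$ and $L=\sigma^l$, and let $R$ be the power of two in $[\sigma^p,2\sigma^p)$. The construction has polynomial size, with $M\le8\sigma^{l+p+1}$. For all sufficiently large $\sigma$,

$$
4nR\,M^a\le\frac{LR}{512\,m\log_2^2(2R)},\qquad M^b\theta<\frac14\sqrt{R/m}.
$$

On a satisfiable instance, by (6.1), the algorithm returns a control with cost at most $4nRM^a$ and deviation at most $M^b\theta$. On an unsatisfiable instance no such control exists, by (6.2). Inspecting the output decides satisfiability. ∎

**Corollary 6.2.** *Let Assumption 2.1 hold, fix $a,b\ge0$, and suppose $\mathcal{NP}\not\subseteq\mathcal{BPP}$. Then (MSC-CIA-VC) has a randomized polynomial-time algorithm with cost factor $M^a\Lambda^{\mathcal O(1)}$ and deviation $M^b\Lambda^{\mathcal O(1)}\theta$ if and only if $a+2b\ge1$.*

*Proof.* If $a+2b\ge1$, apply Theorem 5.4 with $K=\min\{M,\lceil M^a\rceil\}$. Otherwise apply Theorem 6.1 with slightly larger exponents. These absorb the powers of $\Lambda$ because $N\le M^2$. ∎

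## 7. Conclusion.

On equidistant grids, the triangle inequality removes the exponential dependence on the number of modes from switching cost aware rounding without vanishing constraints. The price is a polylogarithmic cost factor and deviation $(1+\varepsilon)\theta+2$ in place of $\theta$. With vanishing constraints a polynomial loss is unavoidable unless $\mathcal{NP}\subseteq\mathcal{BPP}$, and the line $a+2b=1$ describes how it can be divided between cost and deviation. We have not determined the best logarithmic factors. Our algorithms also do not cover general asymmetric costs, non-equidistant grids, or a deviation bound that must be met exactly.
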